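\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ts}{^T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\up}{\overline{\mu}}

\title{Two-Sided Bounds for the Least-Squares Backward Error\\ and the Matrix-Vector Cost of Each Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an iteration that encloses the Frobenius-norm backward error of an $m\times n$ least-squares problem with $d$ right-hand sides between two computable bounds. The bounds hold for every sketching matrix, and the upper one comes with an explicit perturbation. If the matrix and residual together have full column rank and the sketch embeds their range with distortion at most a given $\eta<1$, both bounds converge to the exact backward error at a linear rate that depends only on $\eta$.

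We also prove a matching limit for all adaptive randomized algorithms whose bounds are never wrong. Allow $s$ products with the matrix or its transpose, at most $kd$ of them with the matrix, where $36n\le s\le m/16$ and $(k+1)d+2\le n/2$. The best relative error is then of order $(\Theta(n/s))^k$ for a lower bound and $(m/s)(\Theta(n/s))^k$ for an upper bound. All results are in exact arithmetic.
\end{abstract}

\section{Introduction}

Let $\widehat X$ be a proposed solution of $\min_X\|AX-B\|_F$, with $A\in\R^{m\times n}$ and $B\in\R^{m\times d}$. Its \emph{backward error} is the least value of $\|[\Delta A,\theta\Delta B]\|_F$ for which $\widehat X$ solves the perturbed problem. For a weight $0<\theta<\infty$, define
\[
R\equiv(B-A\widehat X)(\theta^{-2}I+\widehat X\ts\widehat X)^{-1/2}\in\R^{m\times d}.
\]
The backward error depends only on $A$ and $R$ \cite{wks,sun,hallman26}:
\begin{equation}\label{eq:mu}
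\mu=\mu(A,R)\equiv\min_Y\left(\|YY^\dagger A\|_F^2+\|(I-YY^\dagger)R\|_F^2\right)^{\frac12}.
\end{equation}

An iterative solver may safely stop once $\mu$ is known to be small, so a stopping rule needs an \emph{upper} bound on $\mu$. Hallman \cite{hallman26} recently found a variational equation for $\mu$. For $d=1$ he used it to turn a sketch of $A$ into an accurate \emph{lower} bound, at the price of one product with $A$. The companion upper bound was too large by orders of magnitude in his experiments. He asked for lower bounds when $d>1$, and for either an accurate upper bound or a reason why one is harder to obtain. We give both bounds for every $d$, and we also give the reason.

An algorithm in this paper is given $R$ and sees $A$ only through products $Ax$ and $A\ts y$. It may be adaptive and randomized, and all other (exact) arithmetic is free. Each row of a sketch $SA$ counts as one product with $A\ts$. A bound $0\le\lo\le\mu$ or $\up\ge\mu$ is \emph{certified} if it holds with probability one on every input. It has \emph{error at most} $\xi$ if on every input, with probability at least $1/2$,
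\[
\lo^2\ge(1-\xi)\mu^2\qquad\text{or}\qquad\up^2\le(1+\xi)\mu^2,
\]
respectively. Bad luck may thus make a certified bound loose, but cannot make it false. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $k\ge0$ be integers with $(k+1)d+2\le n/2$, and let $36n\le s\le m/16$. Consider algorithms that use at most $s$ products in all, at most $kd$ of them with $A$. Let $\xi_{\rm low}$ and $\xi_{\rm up}$ be the infimal errors of their certified lower and upper bounds on $\mu$. Then
\begin{align*}
\frac1{400}\left(\frac{n}{3s}\right)^k&\le\xi_{\rm low}\le32\left(\frac{36n}{s}\right)^k,\\
\frac1{400}\,\frac ms\left(\frac{n}{3s}\right)^k&\le\xi_{\rm up}\le32\,\frac ms\left(\frac{36n}{s}\right)^k.
\end{align*}
\end{theorem}

The two sides are therefore separated by the aspect ratio $m/s$. The condition number of $A$ plays no part. For accuracy within a factor of two the constants nearly meet. Take $s=12n$, and let $m/n\to\infty$ with $d\log(m/n)=o(n)$. Then $d$ products with $A$ suffice for a certified lower bound. The number needed for a certified upper bound lies asymptotically between $d\log_{13}(m/n)$ and $d\log_{12}(m/n)$ (Corollary~\ref{cor:two}).

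Section~\ref{sec:background} reviews earlier work and collects tools. Section~\ref{sec:comparison} proves a comparison lemma for trace minimization. Section~\ref{sec:main} uses it to construct the bounds, then proves the limit on all algorithms and deduces Theorem~\ref{thm:main}. Section~\ref{sec:stopping} treats stopping criteria, and Section~\ref{sec:conclusion} concludes. Two probabilistic calculations are in the appendix.

\section{Background}\label{sec:background}

Write $W\equiv[A,R]$, $N\equiv n+d$ and $J\equiv\diag(I_n,-I_d)$. An equivalent form of \eqref{eq:mu} is
\begin{equation}\label{eq:dist}
\mu(A,R)=\min\{\|[E,F]\|_F:(A+E)\ts(R+F)=0\}.
\end{equation}
Indeed, any $Y$ gives the admissible pair $E=-YY^\dagger A$, $F=-(I-YY^\dagger)R$. Conversely, an admissible pair is at least as large as the one given by $Y=R+F$. In particular, $\mu$ is a $1$-Lipschitz function of $W$ in the Frobenius norm.

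\subsection{Estimates and bounds}

Rotate $R$ on the right so that its columns $r_i$ are orthogonal, and discard zero columns. The Karlson-Wald\'en estimate \cite{kw} is defined by
\[
\nu^2\equiv\sum_i r_i\ts A(A\ts A+\|r_i\|_2^2I)^{-1}A\ts r_i.
\]
By \cite{gjt12} for $d=1$ and \cite[Thm.~4.8]{hallman20} in general,
\begin{equation}\label{eq:kw}
\nu\le\mu\le\sqrt2\,\nu.
\end{equation}

Evaluating $\nu$ requires solving regularized least-squares problems. The classical cheap upper bounds, such as $\|A\ts r\|_2/\|r\|_2$, can exceed $\mu$ by a factor that grows with the condition number \cite{gjt13}. Bounds and estimates built on Golub-Kahan bidiagonalization are studied in \cite{jt,lsmb}.

Epperly, Meier and Nakatsukasa \cite{emn} replace $A\ts A$ in $\nu$ by $(SA)\ts(SA)$. The result is accurate when $S$ is a good embedding, but it is not a certified bound. The quality of $S$ can be tested with a second sketch \cite{bn}, again with some probability of a false answer.

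We say that $S\in\R^{s_0\times m}$ has \emph{distortion} $\eta\in(0,1)$ if
\begin{equation}\label{eq:embed}
(1-\eta)\|y\|_2\le\|Sy\|_2\le(1+\eta)\|y\|_2\qquad\text{for all }y\in\range(W).
\end{equation}
For $d=1$, the certified lower bound of \cite[Thm.~5]{hallman26} is at least $\frac{1-\eta^2}{1+\eta^2}\nu$ whenever these inequalities hold on $\range(A)$.

\subsection{Limits on algorithms}

Lower bounds on the number of products needed to \emph{solve} a linear system appear in \cite{bhsw,dem,shamir}, and in \cite{dmmm} for a backward error target. They are stated in terms of the dimension, condition number or tolerance. They do not address a tall matrix for which a sketch with more than $n$ rows is available. In that setting, Lacotte and Pilanci \cite{lp} found that a Gaussian sketch gives the optimal rate $n/s_0$ within a class of preconditioned first-order solvers.

Our proof uses the hidden random matrix method of \cite{bhsw}; see also \cite[\S3.1]{dem}. The method picks a random input whose unseen part keeps the same kind of distribution after each query.

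\subsection{Tools from indefinite linear algebra}

Call $X\in\R^{N\times d}$ \emph{feasible} if $X\ts JX=-I$. For a positive semidefinite matrix $H$, put
\[
\|X\|_H^2\equiv\tr(X\ts HX),\qquad
f(H)\equiv\inf_{X\text{ feasible}}\|X\|_H^2,\qquad
e_H(X)\equiv\|X\|_H^2-f(H).
\]
Let $\tr_-$ denote the sum of the negative eigenvalues. The next lemma combines Sun's formula \cite[Thm.~4.2]{sun} with Hallman's variational equation \cite[Lem.~5]{hallman26}, which rests on \cite{kv}.

\begin{lemma}\label{lem:var}
For every $W=[A,R]$,
\[
f(W\ts W)=-\tr_-(WJW\ts)\qquad\text{and}\qquad\mu^2(A,R)=\|R\|_F^2-f(W\ts W).
\]
\end{lemma}

We also need hyperbolic angles between feasible matrices, which are a form of the hyperbolic CS decomposition \cite{higham}.

\begin{lemma}\label{lem:align}
Any two feasible matrices $X,X'$ can be multiplied on the right by orthogonal matrices so that $-X\ts JX'=\diag(c_i)$ with all $c_i\ge1$.
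\end{lemma}

\begin{proof}
Let $Q=X\ts JX'$ and $Y=X'+XQ$, so that $X\ts JY=0$. By the law of inertia, $J$ is positive definite on the $J$-orthogonal complement of $\range(X)$. Hence $0\preceq Y\ts JY=Q\ts Q-I$. Now take an SVD of $-Q$.
\end{proof}

We call such a pair \emph{aligned}. Aligning preserves feasibility, ranges, and all the values $\|X\|_H$ and $\|X'\|_H$.

\subsection{Tools from probability}

Let $S$ have independent $\mathcal N(0,1/s_0)$ entries. The standard bounds on the extreme singular values of a Gaussian matrix \cite[Thm.~II.13]{ds} show that, with probability at least $1-3e^{-2}>1/2$,
\begin{equation}\label{eq:gauss}
\text{\eqref{eq:embed} holds with }\eta=\frac{\sqrt N+2}{\sqrt{s_0}},
\qquad\text{and}\qquad
\|S\|_2\le1+\frac{\sqrt m+2}{\sqrt{s_0}}.
\end{equation}

For $\zeta>m'+n'-1$, let $\mathcal T_{m',n'}(\zeta)$ be the distribution on $\R^{m'\times n'}$ with density proportional to $\det(I+D\ts D)^{-\zeta/2}$. This is the matrix $t$ distribution \cite{dickey}. It is orthogonally invariant on both sides, and transposition sends it to $\mathcal T_{n',m'}(\zeta)$. The vector case $\mathcal T_{m',1}(\zeta)$ is the law of $g/\chi_{\zeta-m'}$, where $g$ is standard Gaussian and the chi variable is independent of $g$. The following facts are classical; Appendix~\ref{app} includes a proof.

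\begin{lemma}\label{lem:t}
Let $D\sim\mathcal T_{m',n'}(\zeta)$.
\begin{enumerate}
\item[(a)] Write $D=[y,(I+yy\ts)^{1/2}D_1]$. Then $y\sim\mathcal T_{m',1}(\zeta-n'+1)$ and $D_1\sim\mathcal T_{m',n'-1}(\zeta)$ are independent.
\item[(b)] $\E\,(I+D\ts D)^{-1}=(1-m'/\zeta)I$.
\item[(c)] If $\Omega\in\R^{n'\times d}$ has full column rank and $\zeta-m'>d+1$, then
\[
\E\,\frac{\det(\Omega\ts\Omega)}{\det(\Omega\ts(I+D\ts D)^{-1}\Omega)}=\prod_{i=2}^{d+1}\frac{\zeta-i}{\zeta-m'-i}.
\]
\end{enumerate}
\end{lemma}

\section{A comparison lemma on the indefinite manifold}\label{sec:comparison}

Suppose that a matrix $G$ is replaced by a smaller matrix $H$ that agrees with it on the current iterate. For an unconstrained quadratic, this gives an error bound of Gauss-Radau type \cite{gm}, and a descent step that contracts at the Kantorovich rate. The next lemma shows that both facts hold on the feasible set with the same constants, from any starting point.

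Geodesic arguments for the symmetric eigenvalue problem appear in \cite{av}, and preconditioned iterations for definite pencils are analyzed in \cite{bl}. The lemma needs no hypothesis on the spectrum of $(G,J)$.

\begin{lemma}\label{lem:compare}
Let $X_0$ be feasible and $\kappa\ge1$. Suppose that $0\preceq H\preceq G\preceq\kappa H$ and $HX_0=GX_0$.
\begin{enumerate}
\item[(a)] $e_H(X_0)\le\kappa\,e_G(X_0)$.
\item[(b)] Suppose also that $H\succ0$, and let $X_1$ be a feasible minimizer of $\|X\|_H$. Then some feasible $X$ with $\range(X)\subseteq\range([X_0,X_1])$ satisfies
\[
e_G(X)\le\left(\frac{\kappa-1}{\kappa+1}\right)^2e_G(X_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First let $H\succ0$. A minimizer $X_1$ exists because the feasible set is closed and the objective is coercive. The Lagrange condition is $HX_1=-JX_1\Lambda$, where $\Lambda=X_1\ts HX_1$.

Let $X$ be feasible and aligned with $X_1$. Denote their columns by $x_i$ and $x_{1i}$, and put $\lambda_i=\Lambda_{ii}>0$. Then $x_i\ts Hx_{1i}=c_i\lambda_i$, and so
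\begin{equation}\label{eq:pyth}
0\le\|x_i-x_{1i}\|_H^2=\|x_i\|_H^2-(2c_i-1)\lambda_i\le\|x_i\|_H^2-\lambda_i.
\end{equation}
Summing over $i$ gives $\|X-X_1\|_H^2\le e_H(X)$.

Set $g=e_H(X_0)$ and $\delta=\|X_1\|_{G-H}^2$. Neither is affected by alignment, and $\|X_0\|_G^2=f(H)+g$. Since $(G-H)X_0=0$, aligning $X_0$ with $X_1$ yields
\begin{equation}\label{eq:delta}
\delta=\|X_1-X_0\|_{G-H}^2\le(\kappa-1)g.
\end{equation}

For any feasible $X$ aligned with $X_1$, the triangle and Cauchy-Schwarz inequalities give
\[
\delta\le\left(\sqrt{\kappa-1}\,\|X-X_1\|_H+\|X\|_{G-H}\right)^2
\le\kappa\left(e_H(X)+\|X\|_{G-H}^2\right).
\]
The last expression equals $\kappa(\|X\|_G^2-f(H))$. Thus $f(G)\ge f(H)+\delta/\kappa$, that is,
\begin{equation}\label{eq:eG}
e_G(X_0)\le g-\delta/\kappa.
\end{equation}
If $g=0$, both claims follow. Assume from now on that $g>0$.

Align $X_0$ with $X_1$ and write $c_i=\cosh\vartheta_i$. For $t\in[0,1]$ define
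\[
X(t)=X_0\diag(a_i)+X_1\diag(b_i),\qquad
a_i=\frac{\sinh((1-t)\vartheta_i)}{\sinh\vartheta_i},\quad
b_i=\frac{\sinh(t\vartheta_i)}{\sinh\vartheta_i},
\]
with the limiting values when $\vartheta_i=0$. The addition formula gives $a_i^2+2a_ib_ic_i+b_i^2=1$, so $X(t)$ is feasible. The same identity shows that its $i$th column has squared $H$-norm $\lambda_i+a_i^2(\|x_{0i}\|_H^2-\lambda_i)$. The term in parentheses is nonnegative by \eqref{eq:pyth}. Convexity of $\sinh$ gives $a_i\le1-t$ and $b_i\le t$. Therefore
\[
\|X(t)\|_G^2=\|X(t)\|_H^2+\|X(t)\|_{G-H}^2\le f(H)+(1-t)^2g+t^2\delta.
\]
With $x=\delta/g$ and $t=1/(1+x)$, this becomes
\begin{equation}\label{eq:gain}
e_G(X_0)-e_G(X(t))\ge\frac{g}{1+x}.
\end{equation}

By \eqref{eq:delta} we have $1+x\le\kappa$, which proves (a). Also $(1+x)(\kappa-x)\le(1+\kappa)^2/4$, so \eqref{eq:eG} gives
\[
\frac g{1+x}\ge\frac{4\kappa}{(1+\kappa)^2}\,g\left(1-\frac x\kappa\right)\ge\frac{4\kappa}{(1+\kappa)^2}\,e_G(X_0).
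\]
Together with \eqref{eq:gain}, this proves (b).

If $H$ is singular, apply (a) to $H+\epsilon I$ and $G+\epsilon I$, and let $\epsilon\downarrow0$. Exchanging two infima shows that $f(H+\epsilon I)\to f(H)$, and likewise for $G$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Computing both bounds}

Let $G=W\ts W$. Fix a matrix $S\in\R^{s_0\times m}$, a parameter $\eta\in(0,1)$, and a number $\sigma\ge\max(1,\|S\|_2)$. Unlike the distortion, $\sigma$ can be found without looking at $A$. For a subsampled orthogonal transform, $\|S\|_2=\sqrt{m/s_0}$. For a sparse sketch one can use $\|S\|_2^2\le\|S\|_1\|S\|_\infty$.

Given a feasible $X$, let $\Pi$ be the orthogonal projector onto $\range(WX)$. For a weight $w>0$, define
\begin{equation}\label{eq:model}
T_w\equiv\Pi+w^{-2}(I-\Pi)S\ts S(I-\Pi),\qquad H_w(X)\equiv W\ts T_wW.
\end{equation}
This model keeps the known part of $W$ and sketches the rest, in the spirit of the iterative Hessian sketch \cite{pw}. It satisfies $H_w(X)X=GX$. It can be formed from $SW$ and $GX$, because $\Pi W=WX(X\ts GX)^\dagger(GX)\ts$.

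We use the weight $1+\eta$ to move and the weight $\sigma$ to certify. Start from $X_0=[0,I_d]\ts$, and obtain $X_{j+1}$ from $X_j$ in two steps.
\begin{enumerate}
\item Find a feasible minimizer $\widetilde X$ of $\|X\|_H$, where $H=H_{1+\eta}(X_j)$.
\item Let $X_{j+1}$ minimize $\|WX\|_F$ over feasible $X$ with $\range(X)\subseteq\range([X_j,\widetilde X])$.
\end{enumerate}
These are generalized eigenvalue problems of orders $N$ and at most $2d$. If $H$ is singular, set $X_{j+1}=X_j$ instead. The bounds attached to a feasible $X$ are
\[
\lo^2(X)\equiv\|R\|_F^2-\|WX\|_F^2,\qquad
\up^2(X)\equiv\|R\|_F^2-f(H_\sigma(X)).
\]
Write $\lo_k$ and $\up_k$ for their values at $X_k$.

\begin{theorem}\label{thm:alg}
Given $SA$, the bounds $\lo_k$ and $\up_k$ require at most $kd$ products with $A$ and $(k+1)d$ products with $A\ts$.
\begin{enumerate}
\item[(a)] For every $A$, $R$ and $S$, we have $0\le\lo_k\le\mu\le\up_k$. With no further products, one can compute a matrix $Y$ at which the objective in \eqref{eq:mu} is at most $\up_k$.
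\item[(b)] If $W$ has full column rank and $S$ satisfies \eqref{eq:embed}, then
\[
\mu^2-\lo_k^2\le\beta^k\mu^2,\qquad\up_k^2-\mu^2\le(L-1)\beta^k\mu^2,
\]
where $\beta\equiv\left(\frac{2\eta}{1+\eta^2}\right)^2$ and $L\equiv\frac{\sigma^2}{(1-\eta)^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $WX_0=R$, forming $GX_0$ takes $d$ products with $A\ts$. Each iteration takes $d$ products with $A$ to form $W\widetilde X$, and $d$ products with $A\ts$ to form $GX_{j+1}$.

(a) The numbers $\lo_k^2$ start at zero and do not decrease. Lemma~\ref{lem:var} gives $\mu^2-\lo^2(X)=e_G(X)\ge0$.

For the upper bound, write $T=T_\sigma$ and $H=W\ts TW$. The choice of $\sigma$ ensures that $0\preceq T\preceq I$. Let $Q$ hold orthonormal eigenvectors for the negative eigenvalues of $T^{1/2}WJW\ts T^{1/2}$, and let $-\Lambda$ be the diagonal matrix of these eigenvalues. Lemma~\ref{lem:var}, applied to $T^{1/2}W$, gives $f(H)=\tr\Lambda$.

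If there are no negative eigenvalues, take $Y=0$. Otherwise take $Y=T^{1/2}Q$. Then $Y\ts WJW\ts Y=-\Lambda$, so $Y$ has full column rank, and $Y\ts Y\preceq I$. The squared objective in \eqref{eq:mu} is
\[
\|R\|_F^2+\tr(YY^\dagger WJW\ts)=\|R\|_F^2-\tr\left((Y\ts Y)^{-1}\Lambda\right)\le\|R\|_F^2-\tr\Lambda=\up^2(X).
\]

To compute $Y$, put $X_-=-JW\ts Y\Lambda^{-1}$. Then $Y=TWX_-$ and $JHX_-=-X_-\Lambda$. So $X_-$ is a basis of the invariant subspace of $JH$ for its negative eigenvalues. Only $\range(Y)$ matters, so any such basis may be used in
\begin{equation}\label{eq:witness}
Y=(\Pi W)X_-+\sigma^{-2}(I-\Pi)S\ts\bigl(S(I-\Pi)W\bigr)X_-.
\end{equation}
Every factor here is already known.

(b) For every vector $x$,
\[
x\ts H_w(X)x=\|\Pi Wx\|_2^2+w^{-2}\|S(I-\Pi)Wx\|_2^2,
\]
and $(I-\Pi)Wx\in\range(W)$. Hence \eqref{eq:embed} implies
\[
H_{1+\eta}\preceq G\preceq\left(\frac{1+\eta}{1-\eta}\right)^2H_{1+\eta},
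\qquad H_\sigma\preceq G\preceq LH_\sigma.
\]
Lemma~\ref{lem:compare}(b) gives $e_G(X_{j+1})\le\beta\,e_G(X_j)$. Since $e_G(X_0)=\mu^2$, the first inequality follows.

Next, $\up^2(X)-\lo^2(X)=e_{H_\sigma}(X)$. Lemma~\ref{lem:compare}(a) therefore gives
\begin{equation}\label{eq:transfer}
\up^2(X)-\mu^2\le(L-1)\left(\mu^2-\lo^2(X)\right)
\end{equation}
for every feasible $X$, whatever the rank of $W$. This proves the second inequality.
\end{proof}

\begin{remark}\label{rem:rank}
The rank assumption can be removed if $\beta^k$ is replaced by $\beta^k+\xi$, for any prescribed $\xi\in(0,1]$. If $\up_0=0$, then $\mu=0$. Otherwise set $\epsilon=\xi\up_0/(2\sqrt{LN})$. Generate $X_k$ from $[W\ts,\epsilon I]\ts$ and the sketch $\diag(S,I)$, which also has distortion $\eta$. Then evaluate both bounds at $X_k$ on the original data. This takes no extra products, and the bounds remain valid for every $S$.

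Under \eqref{eq:embed}, inequality \eqref{eq:transfer} gives $\up_0\le\sqrt L\mu$. So the padded backward error is at least $\mu-\epsilon\sqrt N\ge(1-\xi/2)\mu$. Padding cannot increase $\lo^2(X)$, since $\|X\|_F^2\ge d$ for feasible $X$. Thus $\lo^2(X_k)\ge(1-\beta^k)(1-\xi)\mu^2$, and \eqref{eq:transfer} handles the upper bound.
\end{remark}

\subsection{A limit on every algorithm}

We now show that the factor $L$, which is of order $m/s_0$ for a Gaussian sketch, cannot be avoided. The result also covers algorithms that multiply $A$ by many vectors at once. A \emph{batch} is a set of products with $A$ whose vectors are all chosen before any of the answers is seen. Products with $A\ts$ may be fully adaptive and may occur before, between or after the batches.

\begin{theorem}\label{thm:lower}
Let $q+d+2\le n/2$ and $m\ge8(n+s)$. Consider an algorithm that uses at most $s$ products in all, of which at most $q$ are with $A$, arranged in at most $k$ batches. Put
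\[
k_*\equiv\min\left(k,\frac qd\right),\qquad
\rho\equiv\frac{(m-s-d-1)(n-q-d-2)}{(m+q)(n+s)}\ \ge\ \frac7{17}\cdot\frac n{n+s}.
\]
If the algorithm returns a certified lower bound, then on some input with $\mu>0$,
\[
\lo^2\le\left(1-\frac{\rho^{k_*}}{200}\right)\mu^2
\]
with probability greater than $1/2$. If it returns a certified upper bound, then on some input with $\mu>0$,
\[
\up^2\ge\left(1+\frac m{n+s}\cdot\frac{\rho^{k_*}}{200}\right)\mu^2
\]
with probability greater than $1/2$.
\end{theorem}

\subsubsection{The random input}

Let $p=m-d$, and fix $C\in\R^{n\times d}$ with orthonormal columns. For a small $\epsilon>0$, take
\[
A=\begin{bmatrix}\epsilon C\ts\\ Z\end{bmatrix},\qquad
R=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad Z\sim\mathcal T_{p,n}(p+n).
\]
This pair arises from $\widehat X=0$, $B=R$ and $\theta=1$. Only $Z$ is hidden, so we regard all products as products with $Z$ or $Z\ts$. With $\Phi\equiv C\ts(I+Z\ts Z)^{-1}C$, we have
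\begin{equation}\label{eq:muphi}
\frac{\epsilon^2}{1+\epsilon^2}\tr\Phi\le\mu^2\le\epsilon^2\tr\Phi.
\end{equation}
The left inequality follows from $\nu\le\mu$ and $I+A\ts A\preceq(1+\epsilon^2)(I+Z\ts Z)$. For the right one, let $P=(I+Z\ts Z)^{-1}C$ and use \eqref{eq:dist} with
\[
E=-\epsilon\begin{bmatrix}P\ts\\0\end{bmatrix},\qquad F=-\epsilon\begin{bmatrix}0\\ZP\end{bmatrix}.
\]

\subsubsection{What the algorithm knows}

After each product $Zx$ we also reveal $Z\ts Zx$, free of charge. The information $\mathcal F$ at any time then consists of the random seed, the values of $Z$ on a subspace $\mathcal V\subseteq\R^n$, and the values of $Z\ts$ on a subspace $\mathcal U\subseteq\R^p$ that contains $Z\mathcal V$. Their dimensions satisfy $j\equiv\dim\mathcal V\le q$ and $t\equiv\dim\mathcal U\le s$.

Let $P_{\mathcal U}$ be the orthogonal projector onto $\mathcal U$, and let $U_\perp$ be an orthonormal basis of $\mathcal U^\perp$. Put $M=I+Z\ts P_{\mathcal U}Z$, and choose a basis $K$ of $\mathcal V^\perp$ with $K\ts M^{-1}K=I$. All of these are known. The matrices consistent with $\mathcal F$ are exactly
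\[
Z=P_{\mathcal U}Z+U_\perp DK\ts,\qquad D\in\R^{(p-t)\times(n-j)}.
\]

Each answer is a linear function of $Z$, selected using only earlier answers and the seed. By induction, the conditional density of $Z$ is proportional to its original density restricted to this affine space. On that space $I+Z\ts Z=M+KD\ts DK\ts$, which has determinant $\det M\cdot\det(I+D\ts D)$. Hence
\begin{equation}\label{eq:posterior}
D\mid\mathcal F\ \sim\ \mathcal T_{p-t,\,n-j}(p+n).
\end{equation}

Let $V$ be a basis of $\mathcal V$. Congruence by $[V,M^{-1}K]$ takes $I+Z\ts Z$ to $\diag(V\ts MV,\,I+D\ts D)$. Inverting gives
\begin{equation}\label{eq:split}
\Phi=\Phi_-+\Delta,\qquad\Delta\equiv\Omega\ts(I+D\ts D)^{-1}\Omega,
\end{equation}
where
\[
\Omega\equiv K\ts M^{-1}C,\qquad\Phi_-\equiv C\ts X_{\mathcal V},\qquad
X_{\mathcal V}\equiv V\bigl(V\ts(I+Z\ts Z)V\bigr)^{-1}V\ts C
\]
are known. Put $\Gamma\equiv\Omega\ts\Omega=C\ts M^{-1}C-\Phi_-$.

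Over all consistent inputs, $\tr\Phi$ has maximum $\tr\Phi_-+\tr\Gamma$, attained at $D=0$. Its infimum is $\tr\Phi_-$, because $D$ has at least as many rows as columns. On the other hand, Lemma~\ref{lem:t}(b) gives
\begin{equation}\label{eq:position}
\E[\tr\Delta\mid\mathcal F]=\frac{n+t}{n+p}\,\tr\Gamma.
\end{equation}
This identity is the source of the asymmetry. Whichever products are chosen, the true value lies on average only a fraction of about $(n+t)/m$ of the way up the interval of possible values.

It remains to limit how fast the interval can shrink. We use the potential $\Psi\equiv\E[1/\det\Delta\mid\mathcal F]$. By Lemma~\ref{lem:t}(c),
\begin{equation}\label{eq:potential}
\Psi=\frac{\pi_t}{\det\Gamma},\qquad\pi_t\equiv\prod_{i=2}^{d+1}\frac{n+p-i}{n+t-i}.
\end{equation}
The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:step}
Suppose that $\Psi<\infty$, $t<s$ and $j<q$. Let $x\notin\mathcal V$ be determined by $\mathcal F$, and let $\Psi'$ be the potential after $Zx$ and $Z\ts Zx$ are revealed. Then $\E[\Psi'\mid\mathcal F]\le\Psi/\rho$.
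\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A product with $Z\ts$ changes neither $\Phi$ nor $\Phi_-$. It leaves $\Delta$ unchanged, so $\E[\Psi'\mid\mathcal F]=\Psi$ for such a product.

Suppose that a batch enlarges $\mathcal V$ to $\mathcal V'$. Let $\mathcal V''$ consist of the vectors in $\mathcal V'$ that are orthogonal to the $d$ columns of the known residual $C-(I+Z\ts Z)X_{\mathcal V}$. Then $\mathcal V\subseteq\mathcal V''$, and $\mathcal V''$ has codimension at most $d$ in $\mathcal V'$.

We answer the batch one basis vector at a time, beginning with $\mathcal V''$. These first products do not change the Galerkin solution $X_{\mathcal V}$, so they too leave $\Delta$ unchanged. Call the remaining products \emph{charged}. Over the whole run, at most $\min(kd,q)=dk_*$ products are charged.

By Lemma~\ref{lem:step}, the quantity $\rho^c\Psi$ is a supermartingale, where $c$ counts the charged products so far. It starts at $\pi_0$; in particular, $\Psi$ stays finite almost surely. When the algorithm stops, reveal further products with $Z\ts$ until $t=s$. In the final state,
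\[
\E\,\frac1{\det\Delta}\le\rho^{-dk_*}\pi_0\le\left(\frac{2(n+p)}{n\rho^{k_*}}\right)^d.
\]

Since $\tr\Delta\ge d(\det\Delta)^{1/d}$, Jensen's inequality gives $\E[1/\tr\Delta]\le2(n+p)/(dn\rho^{k_*})$. Lemma~\ref{lem:t}(b) gives $\E\tr\Phi=dn/(n+p)$. By Cauchy-Schwarz, $\E\sqrt{\tr\Phi/\tr\Delta}\le\sqrt{2\rho^{-k_*}}$. Markov's inequality then yields
\begin{equation}\label{eq:tail1}
\Pr\left[\frac{\tr\Delta}{\tr\Phi}<\frac{\rho^{k_*}}{50}\right]\le\frac15.
\end{equation}

Let $\varphi=(n+s)/(n+p)$, so that $\varphi\le(n+s)/m\le1/8$. We have $\pi_s\ge\varphi^{-d}$, and hence $\E[1/\det\Gamma]\le\varphi^d\,\E[1/\det\Delta]$ by \eqref{eq:potential}. Repeating the last argument for $\Gamma$, and applying Markov's inequality to \eqref{eq:position}, gives
\begin{equation}\label{eq:tail2}
\Pr\left[\frac{\tr\Gamma}{\tr\Phi}<\frac{\rho^{k_*}}{50\varphi}\right]\le\frac15,
\qquad
\Pr\left[\tr\Delta>\frac{\tr\Gamma}2\right]\le2\varphi\le\frac14.
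\end{equation}

Now use the fact that the bound is certified. Given the final $\mathcal F$, the output is fixed and $D$ has a positive density. So for almost every $\mathcal F$, the output is a correct bound for almost every $D$, and by continuity for every $D$. From \eqref{eq:muphi} and \eqref{eq:split},
\[
\lo^2\le\epsilon^2\tr\Phi_-\qquad\text{or}\qquad
\up^2\ge\frac{\epsilon^2}{1+\epsilon^2}\left(\tr\Phi_-+\tr\Gamma\right),
\]
respectively. Combine this with \eqref{eq:muphi}, \eqref{eq:tail1} and \eqref{eq:tail2}. With probability at least $11/20$,
\[
\frac{\lo^2}{\mu^2}\le(1+\epsilon^2)\left(1-\frac{\rho^{k_*}}{50}\right)
\qquad\text{or}\qquad
\frac{\up^2}{\mu^2}\ge\frac1{1+\epsilon^2}\left(1+\frac{\rho^{k_*}}{100\varphi}\right).
\]
A small enough $\epsilon$ gives the stated constants. By averaging, some fixed $Z$ has the same probability bound over the seed alone.
\end{proof}

\begin{remark}
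An estimate that may occasionally be false, such as that of \cite{emn}, is not subject to Theorem~\ref{thm:lower}. An algorithm that returns a perturbation is subject to it, even if the perturbation is only usually close to optimal. Its output $Y\in\R^{m\times d}$ can be evaluated in \eqref{eq:mu} with $d$ more products with $A\ts$, and the result is a certified upper bound. The theorem then applies with $s+d$ in place of $s$.
\end{remark}

\subsection{Combining the two results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:lower} with $q=kd$, treating each product with $A$ as its own batch. The exponent is then $q/d=k$. The hypotheses give $\rho\ge n/(3s)$ and $n+s\le2s$, which proves the left-hand inequalities.

For the right-hand inequalities, use a Gaussian sketch with $s_0=s-(2k+1)d\ge s/2$ rows. Set $\eta=3\sqrt{n/s}\le1/2$ and $\sigma=\max(1,\|S\|_2)$. We have $N\le3n/2$ and $n\ge6$. So by \eqref{eq:gauss}, with probability greater than $1/2$, the sketch has distortion $\eta$ and $\sigma\le2\sqrt{m/s}$. In that case $\beta\le36n/s$ and $L\le16m/s$. Apply Theorem~\ref{thm:alg} and Remark~\ref{rem:rank} with $\xi=\beta^k$.
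\end{proof}

\section{Application to stopping criteria}\label{sec:stopping}

\subsection{Using the enclosure}

A solver can accept $\widehat X$ when $\up_k$ is below its tolerance, reject it when $\lo_k$ is above, and otherwise increase $k$. Neither decision can be wrong. The ratio $\up_k/\lo_k$ shows the accuracy reached, so the distortion never has to be verified. Also $\range(W)\subseteq\range([A,B])$ for every $\widehat X$. One embedding of $\range([A,B])$ therefore serves all iterates of the solver, including iterates computed from that same sketch.

Under the hypotheses of Theorem~\ref{thm:alg}(b), the first two cases are
\[
\up_0\le\frac{\sigma}{1-\eta}\,\mu\qquad\text{and}\qquad\lo_1\ge\frac{1-\eta^2}{1+\eta^2}\,\mu.
\]
The first uses no product with $A$, and its quality is already independent of the condition number. The upper bound in \cite{hallman26} seeks $Y$ in the span of the residual and one product with $A$. The new ingredient is the term containing $S\ts$ in \eqref{eq:witness}.

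The second has the constant of \cite[Thm.~5]{hallman26}, but holds for every $d$ and with $\mu$ in place of $\nu$. In exchange, it takes $\eta$ as an input and asks $S$ to embed the residual as well.

\subsection{Bounds within a factor of two}

A stopping rule seldom needs more than constant accuracy. In that case we can use \eqref{eq:kw} and conjugate gradients, which nearly removes the gap between the constants in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:two}
Fix $\gamma>1$ and allow $s=\lfloor\gamma n\rfloor$ products in all. Let $m/n\to\infty$ with $d\log(m/n)=o(n)$. Let $q_*$ be the least number of products with $A$ for which some certified upper bound satisfies $\up\le2\mu$ with probability at least $1/2$ on every input. Then
\[
(1-o(1))\,\frac{d\log(m/n)}{\log(\gamma+1)}\le q_*\le(1+o(1))\,\frac{d\log(m/n)}{\log\gamma}.
\]
If $\gamma>3$, then $d$ products with $A$ eventually suffice for a certified lower bound that satisfies $\lo\ge\mu/2$ with probability at least $1/2$.
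\end{corollary}

\begin{proof}
For $q=O(d\log(m/n))$, Theorem~\ref{thm:lower} applies with $k_*=q/d$ and $\rho=(1-o(1))/(\gamma+1)$. Accuracy within a factor of two forces $m\rho^{q/d}\le600(n+s)$. This gives the left-hand inequality.

For the right-hand inequality, fix $\xi>0$ and let $k=\lceil(1+\xi)\log(m/n)/\log\gamma\rceil$. Use a Gaussian sketch with $s-(2k+1)d$ rows, and let $\sigma=\max(1,\|S\|_2)$. On the event \eqref{eq:gauss}, we have $\eta=\gamma^{-1/2}+o(1)$ and $L=O(m/n)$. Hence $4L\eta^{2k}\le1$ eventually.

Make the columns $r_i$ of $R$ orthogonal. For each nonzero column, set $c_i=A\ts r_i$ and $M_i=A\ts A+\|r_i\|_2^2I$. Let $x_i$ be the $k$th conjugate gradient iterate for $M_ix=c_i$, started from zero and preconditioned by $(SA)\ts(SA)+\|r_i\|_2^2I$. Under \eqref{eq:embed}, the usual Chebyshev bound \cite{gvl} shows that $z_i=c_i-M_ix_i$ satisfies
\[
z_i\ts M_i^{-1}z_i\le4\eta^{2k}\,c_i\ts M_i^{-1}c_i.
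\]

Define $T_\sigma$ as in \eqref{eq:model}, with $\Pi$ projecting onto the span of $Ax_i$. Put $\widehat M_i=A\ts T_\sigma A+\|r_i\|_2^2I$. This needs no further products. For every $S$ we have $\widehat M_i\preceq M_i$ and $\widehat M_ix_i=M_ix_i$, so
\[
c_i\ts\widehat M_i^{-1}c_i-c_i\ts M_i^{-1}c_i=z_i\ts(\widehat M_i^{-1}-M_i^{-1})z_i\ge0.
\]
By \eqref{eq:kw}, the formula $\up^2\equiv2\sum_ic_i\ts\widehat M_i^{-1}c_i$ therefore defines a certified upper bound. Under \eqref{eq:embed} we also have $M_i\preceq L\widehat M_i$. Hence $\up^2\le2(1+4L\eta^{2k})\nu^2\le4\mu^2$. The method uses $kd$ products with $A$, and $\xi$ was arbitrary.

For the last claim, use Theorem~\ref{thm:alg} with $k=1$ and Remark~\ref{rem:rank}. The factor $(1-\eta^2)/(1+\eta^2)$ tends to $(\gamma-1)/(\gamma+1)>1/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Trace minimization on the indefinite manifold of \cite{hallman26} responds to sketching much as a linear least-squares problem does. One sketched model, used with two weights, gives a globally convergent iteration and a certified upper bound for any number of right-hand sides. The error of the upper bound carries an extra factor of order $m/s$. In the range of Theorem~\ref{thm:main}, no algorithm based on matrix-vector products avoids this factor.

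We have not analyzed rounding errors or run experiments. The formulas for $\lo^2$ and $\up^2$ suffer from cancellation when $\mu\ll\|R\|_F$. An implementation should instead evaluate \eqref{eq:mu} at the matrix \eqref{eq:witness}, and evaluate the lower bound through \cite[Thms.~1 and 3]{hallman26}. It also remains to close the gap between the bases $\gamma$ and $\gamma+1$ in Corollary~\ref{cor:two}.

\section*{Statement on use of LLMs}

This manuscript, including its proofs, was produced by a language model.

\appendix
\section{Proofs of Lemmas \ref{lem:t} and \ref{lem:step}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:t}]
In the variables of (a),
\[
\det(I+D\ts D)=(1+\|y\|_2^2)\det(I+D_1\ts D_1),
\]
and the Jacobian is $(1+\|y\|_2^2)^{(n'-1)/2}$. The density therefore factors as claimed.

The Schur complement of the first entry of $I+D\ts D$ is $I+D_1\ts D_1$. Repeating this step shows that the trailing $d\times d$ block of $(I+D\ts D)^{-1}$ is $(I+D_*\ts D_*)^{-1}$, where $D_*\sim\mathcal T_{m',d}(\zeta)$. For $d=1$ this has the law of $\chi^2_{\zeta-m'}/(\chi^2_{\zeta-m'}+\chi^2_{m'})$, whose mean is $1-m'/\zeta$. Orthogonal invariance gives (b).

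The ratio in (c) depends only on $\range(\Omega)$, so by invariance its mean is $\E\det(I+D_*\ts D_*)$. By repeated use of (a), this determinant is a product of independent factors $1+\|y_i\|_2^2$, where $y_i\sim\mathcal T_{m',1}(\zeta-i)$ for $0\le i<d$. Finally,
\[
\E(1+\|y_i\|_2^2)=1+\frac{m'}{\zeta-i-m'-2}=\frac{\zeta-i-2}{\zeta-m'-i-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Rotate $K$ so that $K\ts x$ is a nonzero multiple of the first coordinate vector $e_1$. The new subspace is then $\mathcal V'=\mathcal V+\range(M^{-1}Ke_1)$. Write $D=[y,(I+yy\ts)^{1/2}D_1]$ and $\alpha=\|y\|_2$, which is positive almost surely. The product $Zx$ reveals $y$. The free product adds $U_\perp y$ to $\mathcal U$ and reveals
\[
w\equiv\frac{D\ts y}{\alpha}=\begin{bmatrix}\alpha\\ \sqrt{1+\alpha^2}\,z\end{bmatrix},
\qquad z\equiv\frac{D_1\ts y}{\alpha}.
\]

Use the block diagonalization that led to \eqref{eq:split}. The new values of $C\ts M^{-1}C$ and $\Phi_-$ are, respectively,
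\[
\Phi_-+\Omega\ts(I+ww\ts)^{-1}\Omega
\qquad\text{and}\qquad
\Phi_-+\frac{\Omega\ts e_1e_1\ts\Omega}{1+\alpha^2}.
\]
Their difference is the new gap $\Gamma'$. Define
\[
\tau=\frac{\alpha}{\sqrt{1+\alpha^2}},\qquad
\Sigma=\diag(\tau,1,\ldots,1),\qquad
v=\frac1{\sqrt{1+\|z\|_2^2}}\begin{bmatrix}1\\z\end{bmatrix}.
\]
Since $1+\|w\|_2^2=(1+\alpha^2)(1+\|z\|_2^2)$, we have $(I+ww\ts)^{-1}=I-\Sigma vv\ts\Sigma$. Also $I-e_1e_1\ts/(1+\alpha^2)=\Sigma^2$. Hence
\[
\Gamma'=(\Sigma\Omega)\ts(I-vv\ts)(\Sigma\Omega),\qquad
\det\Gamma'=\det(\Omega\ts\Sigma^2\Omega)\,\operatorname{dist}^2\bigl(v,\range(\Sigma\Omega)\bigr).
\]

For the first factor,
\[
\det(\Omega\ts\Sigma^2\Omega)=\left(1-(1-\tau^2)\,e_1\ts\Omega\Gamma^{-1}\Omega\ts e_1\right)\det\Gamma\ge\tau^2\det\Gamma.
\]
For the second, choose a $(d+1)$-dimensional subspace $\mathcal S$, determined by $\mathcal F$, that contains $e_1$ and $\range(\Omega)$. It contains $\range(\Sigma\Omega)$ for every $\tau$. Thus
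\begin{equation}\label{eq:detstep}
\det\Gamma'\ge\tau^2\operatorname{dist}^2(v,\mathcal S)\det\Gamma.
\end{equation}

Now condition on $\mathcal F$. By \eqref{eq:posterior} and Lemma~\ref{lem:t}(a), $y$ has the law of $g/\chi_{t+j+1}$, with $g$ standard Gaussian in $\R^{p-t}$. So
\[
\E\,\tau^{-2}=1+\frac{t+j+1}{p-t-2}=\frac{p+j-1}{p-t-2}.
\]

By orthogonal invariance, $z$ is independent of $y$ and is distributed as a row of $D_1$. Apply Lemma~\ref{lem:t}(a) to $D_1\ts$. It shows that $z$ has the law of $g'/\chi_{t+j+2}$, with $g'$ standard Gaussian in $\R^{n-j-1}$. Since $e_1\in\mathcal S$, the quantity $\operatorname{dist}^{-2}(v,\mathcal S)$ has the law of $1+\chi^2_{t+j+d+2}/\chi^2_{n-j-d-1}$, with independent chi-squared variables. Its mean is $(n+t-1)/(n-j-d-3)$.

Finally, $\pi_{t+1}\le\pi_t$. Equations \eqref{eq:potential} and \eqref{eq:detstep} therefore give
\[
\E[\Psi'\mid\mathcal F]\le\frac{(p+j-1)(n+t-1)}{(p-t-2)(n-j-d-3)}\,\Psi\le\frac\Psi\rho,
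\]
where the last step uses $p=m-d$, $t\le s-1$ and $j\le q-1$.
\end{proof}

\end{document}
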